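# The Number of Distinct Time Points in Maximum-Variance Designs with Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resampling version of the Maximally Informative Next Experiment (MINE) used in [V. Dinh, A. E. Rundell and G. T. Buzzard, arXiv:1311.3261]. It repeats an earlier measurement whenever the output variance there is within a factor $C>1$ of the maximum, and otherwise measures at a maximizer. We ask how many distinct time points it uses when time is not discretized and the experiment never stops. For an analytic model with compact parameter space, this number is bounded independently of the data. For a model that is linear in its parameters and has $l$-dimensional dynamics, it is $O(l\log l)$, provided the repeated point is the measured one of largest variance. This holds for all data under a Gaussian prior, and in Bayesian expectation under any log-concave prior with correctly specified Gaussian noise. In the worst case, order $l\log l$ is necessary however the repeated point is chosen. Without log-concavity the number can be exponential in $l$.

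**AMS subject classification.** 62K05, 62L05, 62F15.

## 1. Introduction

The cost of a time-course experiment depends on the number of measurements and also on the number of different times at which they are made. Replicates can share a protocol, and averaging them removes noise without reference to a model. It is therefore useful to know whether a sequential design settles on a few time points or keeps asking for new ones.

The MINE algorithm [10, 11] uses the data to define a probability distribution on the parameters and measures next where the model output has the largest variance. Dinh, Rundell and Buzzard [9] proved consistency of the resulting Expected Dynamics Estimator (EDE) under various discreteness assumptions. They also showed that it suffices to measure where the variance is within a factor $C$ of the maximum. In their T-cell example they use this freedom to give priority to times already measured, and they impose a time grid to ensure that replication occurs. They observe that the measurements pile up at a few times, in line with their heuristic that dynamics lying in or near an $l$-dimensional space should need about $l$ experiments.

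This suggests two problems.

**(A)** If the time grid is removed, does resampling stop adding time points by itself?

**(B)** If the dynamics span a space of dimension $l$, does it use only $O(l)$ distinct time points?

The closest earlier result is that of Calandriello et al. [8], which builds on [1]. For Gaussian process models, they bound the number of distinct points of a replicating algorithm by a multiple of the maximal information gain. After $n$ measurements of an $l$-dimensional model this has order $l\log n$, which is unbounded in $n$. Replication in sequential design is also studied in [3], and the asymptotic efficiency of greedy Bayesian design in [18].

For linear designs computed in advance, more is known. Variants of Wynn's algorithm [22] reach nearly minimal maximum variance with $O(l\log\log l)$ points [21], and other constructions need only $O(l)$ points [2, 16]. These designs need not satisfy the MINE criterion at each step. Reusing old points when they are good enough is also the idea of the lazy conditional gradient method [7]. For nonlinear models, Bayesian optimal designs can have arbitrarily many support points [5].

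The paper proceeds from general models to sharper counts. Section 2 fixes the framework. Section 3 answers (A) affirmatively for analytic models (Theorem 3.1). Sections 4 and 5 treat linear models when the repeated point is the measured one of largest variance. They give bounds of order $l\log l$, independent of $n$, for Gaussian priors (Theorem 4.1) and, in expectation, for log-concave priors (Theorem 5.1). Section 6 proves the supporting lemmas.

Section 7 answers (B) negatively for every way of choosing the repeated point (Theorem 7.1). For Gaussian priors and the largest-variance choice, the worst-case number of time points therefore lies between

$$
(1-o(1))\frac{l\log l}{\log(1+C)}\qquad\text{and}\qquad(1+o(1))\frac{l\log l}{\log C-1+1/C}.
$$

The ratio of the two constants tends to 1 as $C\to\infty$. Theorem 7.2 shows that log-concavity cannot be dropped.

## 2. Mathematical framework

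### 2.1. Resampling designs

The model output is $f(\omega,t)$, with $\omega\in\Omega\subset\mathbb R^N$ and $t\in[0,T]$. After data $d_1,\dots,d_n$ have been collected at times $t_1,\dots,t_n$, we have a probability distribution $p_n$ on $\Omega$. The EDE is $E_{p_n}[f(\omega,t)]$. Put

$$
V_n(t)=\operatorname{Var}_{p_n}[f(\omega,t)],\qquad S_n=\{t_1,\dots,t_n\},\qquad R_n=|S_n|,
$$

$$
v_n=\max_{[0,T]}V_n,\qquad u_n=\max_{S_n}V_n,\qquad w_n=V_n(t_{n+1}).
$$

The maximum over the empty set is 0, and $R_\infty=\lim R_n$. Fix $C>1$. A time $t$ is *eligible* at step $n$ if $V_n(t)\ge v_n/C$.

**Definition 2.1.** In a *resampling design*, $t_{n+1}$ is an eligible element of $S_n$ whenever one exists. Otherwise $t_{n+1}$ maximizes $V_n$, and step $n$ is called an *opening*. The design is *greedy* if every repeated point maximizes $V_n$ over $S_n$. All choices are measurable functions of the past data.

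The ranking in [9, Section 7.2] corresponds to $C=2$, with preference for the eligible point that has been measured least often. A greedy design satisfies

$$
w_n\ge\max(u_n,v_n/C),\qquad\text{and at an opening}\quad w_n=v_n\ge Cu_n. \tag{1}
$$

### 2.2. Linear models

A model is *linear* if $f(\omega,t)=\langle\omega,x(t)\rangle$ for a continuous curve $x$. Given a prior $\pi$, we take

$$
p_n(d\omega)\propto\exp\Big(-\tfrac12\sum_{i\le n}(d_i-f(\omega,t_i))^2\Big)\pi(d\omega).
$$

Any other positive constant in the exponent can be absorbed by rescaling the output. In the *Bayesian setting*, the true $\omega$ is drawn from $\pi$ and the errors $d_i-f(\omega,t_i)$ are independent $N(0,1)$. Then $p_n$ is the conditional law of $\omega$ given the data $\mathcal F_n$.

Write $\Sigma_n=\operatorname{Cov}(p_n)$ and $A_n=\sum_{i\le n}x(t_i)x(t_i)^\top$. The average variance over past measurements is

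$$
\bar v_n=\frac1n\sum_{i\le n}V_n(t_i)=\frac1n\operatorname{tr}(\Sigma_nA_n)\le u_n. \tag{2}
$$

Suppose every $x(t)$ lies within distance $\delta\ge0$ of a subspace $E$ of dimension at most $l$. Let $\bar x(t)$ be its projection onto $E$. Shrinking $E$, we assume these projections span it. By the Kiefer–Wolfowitz theorem [17], there is a probability measure $\xi$ on $[0,T]$ such that

$$
H=\int\bar x\bar x^\top d\xi\ \text{ is invertible on }E,\qquad \bar x(t)^\top H^{-1}\bar x(t)\le l\quad\text{for all }t. \tag{3}
$$

We often use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. The symbol $K_C$ denotes a constant that depends only on $C$ and may change from line to line.

## 3. Design size for nonlinear models

The first result allows arbitrary distributions $p_n$. It therefore covers any likelihood, any noise, model mismatch and Monte Carlo approximation.

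**Theorem 3.1.** *Let $\epsilon=1-C^{-1/2}$, and consider any resampling design for any sequence $p_n$.*

*(a) If $\Omega$ is compact and $f$ is real analytic near $\Omega\times[0,T]$, then $R_\infty\le1+K/\epsilon$, where $K$ depends only on $f$, $\Omega$ and $T$.*

*(b) If the functions $f(\omega,\cdot)$ lie in an $l$-dimensional space of continuous functions and the variances are finite, then $R_\infty\le(1+2/\epsilon)^l$.*

A new point must have distinctly larger variance than every old point. So the points stay apart if the shape of $V_n$ cannot become arbitrarily steep. The next lemma, proved in Section 6, guarantees this. It is a quantitative relative of Sontag's theorem [20]. Deriving such inequalities from finite generation of an ideal is the method of Françoise and Yomdin [12].

**Lemma 3.1.** *In case (a), put $F(z,t)=f(\omega,t)-f(\omega',t)$ for $z=(\omega,\omega')\in\Omega^2$. There are times $\tau_1,\dots,\tau_q$ and a constant $K_0$ such that*

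$$
|F(z,t)-F(z,s)|\le K_0|t-s|\sum_{j\le q}|F(z,\tau_j)|\qquad\text{for all }z,s,t.
$$

*Proof of Theorem 3.1.* If $t$ is opened at step $n$ and $s\in S_n$, then

$$
\sqrt{V_n(t)}-\sqrt{V_n(s)}>\epsilon\sqrt{v_n}. \tag{4}
$$

(a) The norm of $F(\cdot,t)$ in $L^2(p_n\otimes p_n)$ is $\sqrt{2V_n(t)}$. By Lemma 3.1, the left side of (4) is at most $K_0q|t-s|\sqrt{v_n}$. Distinct measured times are thus more than $\epsilon/(K_0q)$ apart.

(b) Write $f(\omega,t)=\langle\theta(\omega),x(t)\rangle$, where the vectors $x(t)$ span $\mathbb R^l$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of the points $\pm x(t)$. The standard deviation of $\langle\theta,y\rangle$ is a seminorm in $y$, so it is at most $\sqrt{v_n}\,\|y\|$. By (4), the measured vectors are $\epsilon$-separated in the unit ball. Comparing volumes gives the bound. ∎

## 4. Design size with a Gaussian prior

For $\pi=N(0,I_N)$ we have $\Sigma_n=(I+A_n)^{-1}$ whatever the data, and $v_n$ is nonincreasing.

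**Theorem 4.1.** *Consider a linear model with prior $N(0,I_N)$, where $N$ is arbitrary. Suppose every $x(t)$ lies within distance $\delta$ of a subspace of dimension $l\ge2$. Then, for all data and all $n$ with $n\delta^2\le l$, a greedy resampling design satisfies*

$$
R_n\le\frac{l\log l}{\log C-1+1/C}+K_C\,l\sqrt{\log l}.
$$

*If $\delta=0$, the same bound holds for $R_\infty$.*

For example, if the best $\delta$ decays geometrically in $l$, then $R_n=O(\log n\log\log n)$. The information gain of such a model can have order $\log^2n$.

Counting arguments such as those of [1, 8] charge each new point to the growth of $\log\det(I+A_n)$. Most of that growth, however, comes from replication alone. We subtract a deterministic baseline that replication always achieves. The remainder is bounded, and each opening consumes a fixed amount of it.

The following lemma handles the initial steps, both here and in Section 5.

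**Lemma 4.1.** *Assume either the setting of Theorem 4.1, or that $\pi$ has a log-concave density, $E=\mathbb R^N$ and $\delta=0$. Let $B>0$, $B\ge\delta^2$ and $n\delta^2\le l$. In any resampling design, the number $m$ of steps $i<n$ with $v_i>B$ satisfies*

$$
m\log\Big(1+\frac B{2C}\Big)\le l\log(1+4Bm)+l.
$$

*Proof of Theorem 4.1.* We may assume $n\ge l$, so that $\delta\le1$. Let $B=\exp\sqrt{\log l}$. By Lemma 4.1, $v_i>B$ for at most $K_Cl\sqrt{\log l}$ initial steps.

Discard these steps, renumber, and replace $x(t)$ by $\Sigma^{1/2}x(t)$, where $\Sigma\preceq I$ is the current covariance. This preserves the hypotheses and gives $|x(t)|^2\le B$. The set $S_0$ may now be nonempty, which affects neither (1) nor (2).

Choose orthonormal coordinates in which the matrix $H$ of (3) is diagonal. It has at most $l$ positive entries $h_j$, each at most $B$. Put

$$
L=4ClB,\qquad \nu_j=L/h_j\ge4l,\qquad b_0=0,\qquad b_i=\frac1i\sum_j\Big(1-\frac{\nu_j}i\Big)_+.
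$$

*The baseline.* We claim that

$$
\max(u_k,v_k/C)\ge b_i\qquad\text{whenever }k\le i\le n. \tag{5}
$$

Suppose $v_k/C<b_i$. Then $v_k\le Cl/i$, and so

$$
h_j(\Sigma_k)_{jj}\le\operatorname{tr}(\Sigma_kH)\le2v_k+2\delta^2\le L/i.
$$

Since $\Sigma_kA_k=I-\Sigma_k\succeq0$, we get $ku_k\ge\operatorname{tr}(I-\Sigma_k)\ge ib_i$. This proves (5). By (1), it follows that

$$
e_i:=\log(1+w_i)-\log(1+b_i)\ge0.
$$

*The total excess.* Let $\bar A_n=\sum_{i\le n}\bar x(t_i)\bar x(t_i)^\top$. Fischer's inequality gives

$$
\log\det(I+A_n)\le\log\det(I+\bar A_n)+n\delta^2.
$$

Concavity of $\log\det$ and (3) give

$$
\log\det(I+\bar A_n)-\log\det(I+nH)\le\operatorname{tr}\big((I+nH)^{-1}\bar A_n\big)\le l.
$$

Since $1+nh_j\le(1+2L)\max\{1,n/(2\nu_j)\}$, we obtain

$$
\sum_{i<n}\log(1+w_i)=\log\det(I+A_n)\le\sum_j\log_+\frac n{2\nu_j}+l\log(1+2L)+2l.
$$

For $\nu\ge1$ we have

$$
\sum_{\nu\le i<n}\frac1i\ge\log_+\frac n{2\nu},\qquad\sum_{i\ge\nu}\frac1{i^2}\le\frac2\nu. \tag{6}
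$$

Hence $\sum_{i<n}b_i\ge\sum_j\log_+(n/(2\nu_j))-2l$ and $\sum_ib_i^2\le l$. Using $\log(1+b)\ge b-b^2$, we conclude that

$$
\sum_{i<n}e_i\le l\log(1+2L)+5l\le l\log l+K_Cl\sqrt{\log l}. \tag{7}
$$

*The cost of an opening.* Let $k<k'<n$ be consecutive openings. Put $\beta=v_k/C$ and $s_i=V_i(t_{k+1})$. Then $s_k=C\beta$ and $s_{k'}<v_{k'}/C\le\beta$.

For $k\le i<k'$, greediness gives $s_i\le w_i$. Also $s_{i+1}\ge s_i/(1+w_i)$, because $\Sigma_{i+1}\succeq\Sigma_i/(1+w_i)$. Finally, $b_i\le\min(\beta,w_i)$ by (1) and (5). Since $(1-\beta/s)_+$ is nondecreasing in $s$,

$$
\begin{aligned}
\int_{s_{i+1}}^{s_i}\Big(1-\frac\beta s\Big)_+\frac{ds}s
&\le\int_{w_i/(1+w_i)}^{w_i}\Big(1-\frac\beta s\Big)_+\frac{ds}s
=\int_0^1\Big(\frac{w_i}{1+yw_i}-\beta\Big)_+dy\\
&\le\int_0^1\Big(\frac{w_i}{1+yw_i}-\frac{b_i}{1+yb_i}\Big)dy=e_i.
\end{aligned}
$$

Summing over $i$,

$$
\sum_{k\le i<k'}e_i\ge\int_\beta^{C\beta}\Big(1-\frac\beta s\Big)\frac{ds}s=\log C-1+\frac1C.
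$$

Together with (7), this proves the theorem. ∎

## 5. Design size with a log-concave prior

The examples in [9] use a uniform prior on a box. With such a prior the design depends on the data, even for a linear model, and $v_n$ can increase. The order of the bound nevertheless survives.

**Theorem 5.1.** *Consider a linear model in the Bayesian setting. Suppose $\pi$ has a log-concave density on $\mathbb R^N$ and the vectors $x(t)$ span a space of dimension $l\ge1$. Then a greedy resampling design satisfies*

$$
\mathbb E R_\infty\le K_C\,l\log(2l).
$$

We replace the determinant by mutual information, and require the baseline to hold only on average. Monotonicity is replaced by the fact that a log-concave posterior cannot change its covariance much without receiving information.

Linear images of log-concave laws are log-concave. By projecting $\omega$ onto the span of the $x(t)$ and changing coordinates, we may assume

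$$
N=l,\qquad\operatorname{Cov}(\pi)=I,\qquad H=\operatorname{diag}(h_1,\dots,h_l),\quad h_1\ge\dots\ge h_l>0.
$$

Let $\iota_n=\mathbb E[\mathrm{KL}(p_{n+1}\|p_n)\mid\mathcal F_n]$ be the information in the next measurement. For bounded stopping times $a\le b$, the chain rule gives

$$
\mathbb E\Big[\sum_{a\le i<b}\iota_i\Bigm|\mathcal F_a\Big]=\mathbb E[\mathrm{KL}(p_b\|p_a)\mid\mathcal F_a]. \tag{8}
$$

This is the conditional mutual information between $\omega$ and the intervening data. We use three lemmas, proved in Section 6.

**Lemma 5.1.** *For each $\mu>1$ there is $\alpha>0$, independent of the dimension, such that log-concave laws $p,q$ with total variation distance $\mathrm{TV}(p,q)\le\alpha$ satisfy $\mu^{-1}\operatorname{Cov}(p)\preceq\operatorname{Cov}(q)\preceq\mu\operatorname{Cov}(p)$.*

**Lemma 5.2.** *There is an absolute constant $\kappa$ such that $\psi(w_n)\le2\iota_n\le w_n$, where $\psi(w)=w/(1+\kappa w)$.*

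**Lemma 5.3.** *Let $y_n=\max(\bar v_n,v_n/C)$. For $n\ge1$ and $1\le k\le l$,*

$$
\mathbb E\Big(\frac kn-y_n\Big)_+\le\frac{K_C\,l^5}{n\,(nh_k)^{1/4}}.
$$

*Proof of Theorem 5.1.* Let $\sigma$ be the first step with $v_\sigma\le1$. Lemma 4.1 with $B=1$ gives the deterministic bound $\sigma\le K_Cl\log(2l)$. Fix $P=K_Cl^{20}$ so that $P\ge l^{20}$ and $P\ge\sigma$. Define

$$
\nu_j=\frac P{\min(h_j,1)},\qquad b_n=\frac{\#\{j:\nu_j\le n\}}n,\qquad z_n=\min(b_n,y_n),
$$

with $b_0=z_0=0$. Then $b_n=0$ for $n<P$, and $b_n\le1$ for all $n$. By (1) and (2), $z_n\le w_n$. Thus both brackets are nonnegative in

$$
c_n=[\psi(w_n)-\psi(z_n)]+[b_n-z_n].
$$

*The total excess.* Let $Y=\omega+(lH)^{-1/2}G$, with $G$ standard Gaussian. By (3), the noise in $\langle x(t),Y\rangle$ has variance at most 1. A measurement at any time can therefore be simulated from a fresh copy of $Y$ by adding independent noise.

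For $n\ge P$, equation (8), data processing and the Gaussian maximum-entropy bound give

$$
2\,\mathbb E\sum_{\sigma\le i<n}\iota_i\le\mathbb E\sum_j\log\big(1+nlh_j(\Sigma_\sigma)_{jj}\big).
$$

Now $h_j(\Sigma_\sigma)_{jj}\le\operatorname{tr}(\Sigma_\sigma H)\le v_\sigma\le1$, and $\mathbb E(\Sigma_\sigma)_{jj}\le1$. So the mean of $h_j(\Sigma_\sigma)_{jj}$ is at most $P/\nu_j$. Lemma 5.2, Jensen's inequality and (6) yield

$$
\mathbb E\sum_{\sigma\le i<n}\psi(w_i)\le\sum_j\log\Big(1+\frac{nlP}{\nu_j}\Big)\le l\log(1+2lP)+\sum_{i<n}b_i.
$$

By Lemma 5.3,

$$
\sum_i\mathbb E(b_i-z_i)\le\sum_{k\le l}\sum_{i\ge\nu_k}\frac{K_Cl^5}{i\,(iP/\nu_k)^{1/4}}\le K_Cl^6P^{-1/4}\le K_Cl.
$$

Also $\sum_ib_i^2\le2l^2/P\le2$. Since $\psi(z_i)\ge z_i-\kappa b_i^2$, we have

$$
c_i\le\psi(w_i)-b_i+2(b_i-z_i)+\kappa b_i^2.
$$

Summing and letting $n\to\infty$ gives

$$
\mathbb E\sum_{i\ge\sigma}c_i\le K_C\,l\log(2l). \tag{9}
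$$

*A window after each opening.* Put $\mu=\min(2,C^{1/4})$, take $\alpha$ from Lemma 5.1, and set $\zeta=\min\{\alpha^2,(\mu-1)/(4C)\}$. For an opening $n\ge\sigma$, write $v=v_n$ and $m=\lfloor\zeta/v\rfloor$. Call the opening *stable* if $\mathrm{TV}(p_i,p_n)\le\alpha$ throughout the window $n\le i\le n+m$.

Let $i^*$ be the first index in the window at which this inequality fails, or $n+m$ if there is none. For $n\le i<i^*$, Lemmas 5.1 and 5.2 give $\iota_i\le\mu v/2\le v$. By (8),

$$
\mathbb E[\mathrm{KL}(p_{i^*}\|p_n)\mid\mathcal F_n]\le mv\le\alpha^2.
$$

If the opening is unstable, Pinsker's inequality gives $\mathrm{KL}(p_{i^*}\|p_n)>2\alpha^2$. Each opening is therefore stable with conditional probability at least $1/2$.

For a stable opening and $i$ in its window,

$$
V_i(t_{n+1})\ge v/\mu\ge\mu v/C\ge v_i/C.
$$

So the window contains no further opening, and the windows of stable openings are disjoint. By greediness, $v/\mu\le w_i\le\mu v$ throughout the window.

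*The cost of a stable opening.* Fix $i$ in the window. If $b_i>0$ and $iv<1/4$, then $b_i\ge1/i>4v$ and $z_i\le w_i\le2v$. In this case $c_i\ge2v$.

In all other cases, $z_i\le v/\mu^2$. This is clear if $b_i=0$. If $iv\ge1/4$, then $i-n\le\zeta/v\le4\zeta i$, so

$$
\bar v_i\le\frac\mu i\big(nu_n+(i-n)v\big)\le\mu v\Big(\frac1C+4\zeta\Big)\le\frac{\mu^2v}C\le\frac v{\mu^2},
$$

and $v_i/C$ obeys the same bound. Using $z_i\le1$, we obtain

$$
c_i\ge\frac{w_i-z_i}{(1+\kappa w_i)(1+\kappa z_i)}\ge\frac{(\mu^{-1}-\mu^{-2})v}{(1+2\kappa v)(1+\kappa)}.
$$

Thus $c_i\ge K_C^{-1}v/(1+v)$ throughout the window. The window has $m+1\ge\max(1,\zeta/v)$ elements, so its total cost is at least $\zeta/(2K_C)$. By (9), the expected number of stable openings is at most $K_Cl\log(2l)$. The expected number of all openings from step $\sigma$ on is at most twice as large, and there are at most $\sigma$ earlier ones. ∎

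## 6. Proofs of supporting lemmas

### 6.1. Lemma 3.1 (Shape of the variance function)

*Proof.* We use Cartan's theorem on division with bounds [13, Chapter II.D]. Let $G_1,\dots,G_q$ be holomorphic on a neighbourhood $U$ of $z_0$. Then there are a smaller neighbourhood $U'$ and a constant $K$ with the following property. Every bounded holomorphic $h$ on $U$ whose germ at $z_0$ lies in the ideal generated by the $G_j$ can be written on $U'$ as $\sum h_jG_j$, with $|h_j|\le K\sup_U|h|$.

Fix $z_0\in\Omega^2$. Choose a complex neighbourhood $U$ to which all the $F(\cdot,t)$ extend, with $\partial_tF$ bounded on $U\times[0,T]$. The ring of germs at $z_0$ is Noetherian. Hence finitely many germs $F(\cdot,\tau_j)$ generate the ideal generated by all the $F(\cdot,t)$.

The quotients $(F(\cdot,t)-F(\cdot,s))/(t-s)$ lie in this ideal and are uniformly bounded on $U$. Cartan's theorem gives the desired inequality near $z_0$. Finitely many such neighbourhoods cover $\Omega^2$, and we collect their times $\tau_j$. ∎

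### 6.2. Lemma 4.1 (Steps of large variance)

*Proof.* Let $D=I$ in the Gaussian case and $D=0$ in the log-concave case. Then $\Sigma_i^{-1}\succeq D+A_i$. In the second case this is the Brascamp–Lieb inequality [6].

Start with $Q=D+H/(4B)$, and add $x(t_{i+1})x(t_{i+1})^\top$ at each step $i$ with $v_i>B$. At such a step,

$$
\operatorname{tr}(\Sigma_iH)\le2v_i+2\delta^2\le4v_i,
$$

so $H\preceq4v_i\Sigma_i^{-1}$. Before the addition we therefore have $Q\preceq(2v_i/B)\Sigma_i^{-1}$. The addition multiplies $\det Q$ by at least $1+Bw_i/(2v_i)\ge1+B/(2C)$.

On the other hand, apply Fischer's inequality to the splitting $E\oplus E^\perp$. By (3) and the arithmetic–geometric mean inequality, the $m$ additions multiply $\det Q$ by at most $(1+4Bm)^le^{m\delta^2}$. Since $m\delta^2\le l$, the lemma follows. ∎

### 6.3. Lemma 5.1 (Stability of the covariance)

*Proof.* By projection and rescaling, we may assume that $p,q$ are laws on the line and that $p$ has mean 0 and variance 1. For $\alpha\le1/8$, both give mass at least $3/4$ to $[-3,3]$. By Borell's lemma [4], log-concave laws with this property have uniformly exponential tails, and hence uniformly bounded fourth moments. By Cauchy–Schwarz, the first two moments of $p$ and $q$ differ by $O(\sqrt\alpha)$. ∎

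### 6.4. Lemma 5.2 (Information in one measurement)

*Proof.* Under $p_n$, the variable $Z=f(\omega,t_{n+1})$ is log-concave with variance $w=w_n$. Let $Y_s=\sqrt sZ+G$, with $G$ independent standard Gaussian, and let $M(s)=\mathbb E\operatorname{Var}(Z\mid Y_s)$. The identities of [14, 15] state that

$$
2\iota_n=\int_0^1M(s)\,ds,\qquad M'(s)=-\mathbb E\big[\operatorname{Var}(Z\mid Y_s)^2\big].
$$

Since $M\le w$, the upper bound follows.

By Jensen's inequality and Borell's lemma, $|M'|\le\mathbb E(Z-\mathbb EZ)^4\le\kappa_0w^2$ for an absolute $\kappa_0$. Integrating only up to $s=1/(1+\kappa_0w)$ gives

$$
2\iota_n\ge\frac{w(1+\kappa_0w/2)}{(1+\kappa_0w)^2}\ge\frac w{1+2\kappa_0w}.\qquad∎
$$

### 6.5. Lemma 5.3 (The baseline)

*Proof.* The argument is of van Trees type. A uniform prior has infinite Fisher information, so we first write most of $\pi$ as a mixture of smooth bumps. Put $s=nh_k$, $\eta=s^{-1/4}$ and $\Gamma=s^{3/4}$. We may assume $5l\eta<1$, since otherwise the claim is trivial.

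*A cube in a level set.* Take the upper semicontinuous density of $\pi$, with maximum $M$ at $\omega^*$. Let $\mathcal K=\{\pi\ge e^{-4l}M\}$. Log-concavity gives

$$
\int\sqrt{M\pi(\omega)}\,d\omega\le\int\pi\Big(\frac{\omega+\omega^*}2\Big)d\omega=2^l.
$$

Hence $\pi(\mathcal K^c)\le e^{-2l}2^l\le1/2$. A log-concave density on the line with variance 1 is at most 1 [19], so the convex body $\mathcal K$ has width at least $1/2$ in every direction. By John's theorem it contains a ball of radius $1/(4l)$, and hence a cube of half-side $1/(4l^{3/2})$.

*The mixture.* Let $W$ be supported on this cube, with independent coordinates whose densities are rescaled copies of $(1-u^2)_+^3$. For $b\in\mathcal K$ and all $z$,

$$
\pi((1-\eta)z+\eta b)\ge e^{-4l\eta}\pi(z).
$$

If $Z\sim\pi$ is independent of $W$, the density $\pi'$ of $(1-\eta)Z+\eta W$ therefore satisfies

$$
\pi\ge(1-\eta)^le^{-4l\eta}\pi'\ge(1-5l\eta)\pi'.
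$$

So we can generate $\omega\sim\pi$ together with a label $Z$ as follows. With probability $1-5l\eta$, set $\omega=(1-\eta)Z+\eta W$. Otherwise set $Z=*$ and draw $\omega$ from the remaining mass.

*A covariance bound.* Given $Z\ne*$, the prior of $\omega$ is a $C^2$ product bump $e^{-U}$, with $U$ convex. Put $J=\mathbb E[\operatorname{tr}\nabla^2U(\omega)\mid Z,\mathcal F_n]$. The bump has half-side $\eta/(4l^{3/2})$, so by scaling

$$
\mathbb E[J;\,Z\ne*]\le Kl^4/\eta^2
$$

for an absolute $K$.

Let $q$ be the density of $\omega$ given $Z\ne*$ and $\mathcal F_n$. It is $C^2$ with compact support, so its Fisher information matrix is

$$
-E_q[\nabla^2\log q]=A_n+E_q[\nabla^2U]\preceq A_n+JI.
$$

By the Cramér–Rao inequality, $\operatorname{Cov}(q)\succeq\tilde\Sigma:=(A_n+JI)^{-1}$. Set $\tilde\Sigma=0$ when $Z=*$. The law of total covariance gives $\Sigma_n\succeq\mathbb E[\tilde\Sigma\mid\mathcal F_n]$.

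*Conclusion.* Let $\mathcal B$ be the event that $Z=*$ or $J>\Gamma$. By Markov's inequality, $\mathbb P(\mathcal B)\le(5+K)l^4s^{-1/4}$. When $Z\ne*$,

$$
\operatorname{tr}(\tilde\Sigma A_n)=\sum_{j\le l}(1-J\tilde\Sigma_{jj}),
$$

and every summand is nonnegative. In all cases, then,

$$
\operatorname{tr}(\tilde\Sigma A_n)\ge k-l\mathbf 1_{\mathcal B}-\Gamma\sum_{j\le k}\tilde\Sigma_{jj}.
$$

Take conditional expectations and use $\sum_{j\le k}(\Sigma_n)_{jj}\le\operatorname{tr}(\Sigma_nH)/h_k\le v_n/h_k$. This gives

$$
n\bar v_n\ge k-l\,\mathbb P(\mathcal B\mid\mathcal F_n)-\Gamma v_n/h_k.
$$

If $y_n<k/n$, then $v_n\le Cl/n$. Therefore

$$
(k-ny_n)_+\le l\,\mathbb P(\mathcal B\mid\mathcal F_n)+Cl\,s^{-1/4},
$$

and taking expectations finishes the proof. ∎

## 7. Examples

Both examples have a smooth curve $x$. They fit the ODE framework of [9], with a clock as the only state variable.

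### 7.1. A model with widely separated scales

**Theorem 7.1.** *Let $C>1$ and $l\ge3$. There is a linear model with $l$ parameters and a Gaussian prior for which every resampling design satisfies*

$$
R_\infty\ge\frac{l\log l}{\log(1+C)}-K_C\,l\log\log l.
$$

*There is also a linear model with $l$-dimensional dynamics and a uniform prior on a cube, of dimension much larger than $l$, for which every resampling design satisfies this bound with probability at least $1-1/l$ in the Bayesian setting.*

In this example the parameters become detectable one at a time. Points opened while $k$ parameters are detectable carry no information about the later ones. The design must build up its information matrix from such points, and each multiplies the determinant by only a bounded factor.

*Proof.* Let $\rho=2^{1/l}$, $C_1=C+1/l$ and $C_2=C+2/l$. Let $X\subset\mathbb R^l$ be the union of the segments from 0 to the vectors

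$$
\rho^{-k}(s_1,\dots,s_k,0,\dots,0),\qquad1\le k\le l,\quad s_j=\pm1.
$$

Let $x(t)$ be a smooth curve with image $X$. The *length* of a vector in $X$ is its number of nonzero coordinates, and $x_{\le k}$ is its truncation to the first $k$ coordinates. Truncations stay in $X$. If $x$ has length greater than $k$, then even $\rho x_{\le k}\in X$.

The prior is $N(0,\Lambda^{-1})$, with $\Lambda=\operatorname{diag}(\lambda_j)$. Starting from $\lambda_1=1$ and $n_0=0$, choose alternately $n_k>n_{k-1}$ and $\lambda_{k+1}\ge\lambda_k$ so that

$$
C_1\big((1+n_k)^{l/n_k}-1\big)\le\frac1{l\lambda_k},\qquad
\sqrt{\frac l{\lambda_{k+1}}}<\frac{\rho^{-1/2}-\rho^{-1}}{2\sqrt{1+n_k}}.
$$

Call $t_1,\dots,t_{n_l}$ *admissible* if $w_i\ge v_i/C_1$ at every step, and $w_i\ge v_i/\rho$ whenever $t_{i+1}$ is new. Here variances are computed from $\Sigma_i=(\Lambda+A_i)^{-1}$. Every resampling design is admissible. We bound $R_{n_l}$ from below for all admissible sequences.

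*The first $n_k$ points have length at most $k$.* For $i<n_k$ we have $v_i\ge\rho^{-2}(\Sigma_i)_{11}\ge1/(4(1+n_k))$. If $x$ has length greater than $k$, then

$$
\sqrt{x^\top\Sigma_ix}\le\rho^{-1}\sqrt{v_i}+\sqrt{l/\lambda_{k+1}}<\sqrt{v_i/\rho}.
$$

Such a vector cannot be opened.

*The distinct points control all short vectors.* Put $v=v_{n_k}$. Since $v_i$ is nonincreasing, Hadamard's inequality gives

$$
(1+v/C_1)^{n_k}\le\frac{\det(\Lambda+A_{n_k})}{\det\Lambda}\le(1+n_k)^l.
$$

Thus $v\le1/(l\lambda_k)$.

Suppose a time occurs $m\ge2$ times among the first $n_k$. Just before the last occurrence, its variance is at most $1/(m-1)$ and at least $v/C_1$. Every multiplicity is therefore at most $1+C_1/v\le C_2/v$. Define the $k\times k$ matrix

$$
G_k=I_k+\sum_{t\in S_{n_k}}x(t)x(t)^\top,
$$

in which each distinct time is counted once. The matrix $\Lambda+A_{n_k}$ is block diagonal, and its leading $k\times k$ block is $\preceq(C_2/v)G_k$. Since all variances are at most $v$,

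$$
x^\top G_k^{-1}x\le C_2\qquad\text{for all }x\in X\text{ of length at most }k. \tag{10}
$$

*Counting.* Let $r_k=R_{n_k}-R_{n_{k-1}}$ and $r=R_{n_l}/l$. The leading $(k-1)\times(k-1)$ block of $G_k$ is $G_{k-1}$ plus $r_k$ rank-one terms from truncated vectors. By (10), each term multiplies the determinant by at most $1+C_2$. The last diagonal entry of $G_k$ is at most $1+r_k$. With $\det G_0=1$, Fischer's inequality gives

$$
\det G_k\le(1+r_k)(1+C_2)^{r_k}\det G_{k-1},
$$

and hence $\det G_l\le\big[(1+r)(1+C_2)^r\big]^l$.

Averaging (10) for $k=l$ over $x\in\{\pm\frac12\}^l$ gives $\operatorname{tr}G_l^{-1}\le4C_2$. So $\det G_l\ge(l/(4C_2))^l$, and therefore

$$
(1+r)(1+C_2)^r\ge\frac l{4C_2}.
$$

This implies the stated bound.

*The uniform prior.* Let $\omega$ be uniform on $[-1,1]^{lM}$. Put $\theta_j=\sqrt{3/(M\lambda_j)}\sum_{a\le M}\omega_{ja}$ and $f=\langle\theta,x(t)\rangle$. The law of $\theta$ is log-concave. By the local limit theorem, its total variation distance $\epsilon_M$ from $N(0,\Lambda^{-1})$ tends to 0 as $M\to\infty$.

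Fix a resampling design. Compare the posterior of $\theta$ with the Gaussian posterior computed from the same times and data. Under the two priors, the joint laws of $\theta$ and the data are $\epsilon_M$ apart. At each step, the expected total variation distance between the posteriors is therefore at most $2\epsilon_M$.

Apply Markov's inequality and Lemma 5.1 with $\mu^2=\min(\rho,C_1/C)$. For $M$ large, independently of the design, with probability at least $1-1/l$ the two covariances agree within a factor $\mu$ at all steps up to $n_l$. The sequence is then admissible. ∎

### 7.2. A model with a discrete prior

**Theorem 7.2.** *For each $C>1$ there is $c>0$ such that, for all large $l$, some linear model with a finitely supported prior on $\mathbb R^l$ has $\mathbb ER_\infty\ge e^{cl}$ for every resampling design in the Bayesian setting.*

*Proof.* Choose $m\ge4e^{cl}$ unit vectors $a_j$ with $0<|\langle a_i,a_j\rangle|<C^{-1/2}$ for $i\ne j$. For small $c$, independent uniform vectors have this property with positive probability, by concentration on the sphere. Let $\beta=\min_{i,j}|\langle a_i,a_j\rangle|$.

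Let $x(t)$ trace the segments from 0 to the $a_j$. The prior puts mass $1/2$ at 0 and mass $1/(2m)$ at each $a_j/n_j$, where $n_1<\dots<n_m$ are integers. The variance is maximized only at endpoints $a_j$, so only these vectors are measured.

Condition on the true parameter being 0. At step $n_j$, the likelihood ratio $L_i$ of $a_i/n_i$ against 0 satisfies, for any resampling design,

$$
\mathbb E\sqrt{L_i}\le\exp\Big(-\frac{\beta^2n_j}{8n_i^2}\Big)\quad(i<j),\qquad
\mathbb E|\log L_i|\le\frac2{\sqrt{n_j}}\quad(i\ge j).
$$

Take $n_1$ large and let the sequence grow fast enough. Then, with probability at least $1/2$, every matrix $n_j^2\Sigma_{n_j}$ is as close as we please to

$$
q_j(1-q_j)a_ja_j^\top,\qquad q_j=\frac1{2m-j+1}.
$$

On this event $a_j$ is the only eligible endpoint at step $n_j$, so all $m$ endpoints are measured. Hence $\mathbb ER_\infty\ge m/4$. ∎

## 8. Conclusion

For analytic models on a compact parameter space, resampling builds its own finite time grid. For linear models with log-concave priors, the best worst-case expected size of this grid has order $l\log l$, and repeating the measured point of largest variance attains that order. Designs computed in advance need only $O(l)$ points, so the logarithm is the cost of choosing new points by their current variance. For general priors the worst-case size is exponential in $l$.

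Two questions remain open. Theorems 3.1, 7.1 and 7.2 apply to the least-measured-first ranking of [9], but Theorems 4.1 and 5.1 do not, and we do not know whether that ranking also achieves $O(l\log l)$. We also do not know whether a design allowed to open any eligible point, and not only a maximizer, can achieve $O(l)$.

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
2. A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
3. M. Binois, J. Huang, R. B. Gramacy and M. Ludkovski. Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61, 2019.
4. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
5. D. Braess and H. Dette. On the number of support points of maximin and Bayesian optimal designs. *Ann. Statist.* 35, 2007.
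6. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
7. G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. *ICML*, 2017.
8. D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909.
9. V. Dinh, A. E. Rundell and G. T. Buzzard. Experimental design for dynamics identification of cellular processes. arXiv:1311.3261.
10. M. M. Donahue et al. Experiment design through dynamical characterisation of non-linear systems biology models utilising sparse grids. *IET Syst. Biol.* 4, 2010.
11. W. Dong et al. Systems biology of the clock in *Neurospora crassa*. *PLoS ONE* 3, e3105, 2008.
12. J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.
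13. R. C. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables.* Prentice-Hall, 1965.
14. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
15. D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2011.
16. E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *J. Mach. Learn. Res.* 17, 2016.
17. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
18. J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli* 22, 2016.
19. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
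20. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
21. M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms.* SIAM, 2016.
22. H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41, 1970.
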